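# False discovery rate control for Slope with logistic, hinge and quantile losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Slope was designed to select variables at a prescribed false discovery rate (FDR), but its finite-sample guarantee covers only least squares with an orthogonal design. We prove finite-sample guarantees for Slope-penalized logistic regression, support vector machines and quantile regression. They hold for every sample size and dimension, with no model for the response, no sparsity and no condition on signal strength. The null features must be conditionally independent, and may have any distribution with known tail bounds.

With Benjamini–Hochberg levels $q$, the FDR is at most $q\log(e/q)$, and this bound is asymptotically attained as $q\to0$. The logarithm disappears when many features are selected. A correction of the levels that vanishes at large ranks keeps the false discovery proportion below $q$ with any prescribed confidence. The proofs rest on an exact identity: suitably censored p-values of the null features, computed from a fit that uses these same features, are distributed as censored independent uniforms. As an application, we show that Slope quantile regression simultaneously attains the nominal FDR, full power and the estimation rate $(k/n)\log(p/k)$ with an explicit leading constant.

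## 1 Introduction

We observe a design $X\in\mathbb R^{n\times p}$ with columns $X_1,\dots,X_p$, and responses $y_1,\dots,y_n$. Given a convex loss $f$, let
$$\mathcal L(z)=\min_{b\in\mathbb R}\sum_{i=1}^n f(z_i+b;y_i)$$
be the empirical loss with an unpenalized intercept. For weights $\lambda_1\ge\dots\ge\lambda_p>0$ and a scale $\sigma>0$, a Slope estimator $\hat\beta$ solves
$$\mathrm{val}(\sigma):=\min_{\beta\in\mathbb R^p}\ \mathcal L(X\beta)+\sigma\|\beta\|_\lambda,\qquad \|\beta\|_\lambda=\sum_{j=1}^p\lambda_j|\beta|_{(j)},\tag{1}$$
where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$.

An unknown set $H_0$ of $p_0\ge1$ features is null, and $H_1$ is its complement. Let $\hat S$ be the support of $\hat\beta$, and set
$$R=|\hat S|,\qquad V=|\hat S\cap H_0|,\qquad \mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$
With $\Psi(t)=\mathbb P(|Z|\ge t)$ for a standard normal $Z$, the Benjamini–Hochberg (BH) weights at level $q\in(0,1)$ are
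$$\lambda_m=\Psi^{-1}(qm/p).\tag{2}$$

Bogdan et al. (2015) proved that these weights give $\mathrm{FDR}\le qp_0/p$ for least squares with an orthogonal design and Gaussian noise of known variance. Whether Slope controls the FDR for other losses in high dimensions has remained open. The difficulty is that each feature is tested against a residual that depends on all the features, including itself.

**Scope of this paper:** We answer this question for independent null features. We give a tuning-free scale for each of the logistic, hinge and quantile losses, and show that the worst-case FDR over our framework is $(1+o(1))\,q\log(1/q)$ as $q\to0$ (Theorems 3 and 4). We show that the nominal level is recovered when discoveries are numerous, and is attained for the hinge and quantile losses (Theorems 3 and 5). None of this requires $\hat\beta$ to be close to any target. We instead deduce estimation bounds from FDR control (Theorem 6).

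**Organization:** Section 2 reviews earlier results and Section 3 states our assumptions. Section 4 contains the exact identity and the FDR bounds. Section 5 turns to estimation and power. Proofs are in the appendices.

## 2 Related work

For least squares with an i.i.d. Gaussian design and a $k$-sparse signal, Su and Candès (2016) proved that Slope with slightly inflated BH weights is asymptotically minimax. They observed that their argument bounds the limiting FDR when all signals are large. Kos and Bogdan (2020) proved that the FDR tends to zero for inflated weights, large signals and $k^2\log p=o(n)$. They asked whether the Gaussian design, the signal condition and the inflation can be dispensed with. They also described the support for any differentiable convex loss, as groundwork for generalized linear models. For our three losses, we need none of these restrictions. General losses have been studied in fixed dimension (Hejný et al., 2025), and Feser and Evangelou (2026) still describe the FDR guarantee as confined to orthogonal designs.

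For the Lasso with independent null features, Breheny (2019) and Drysdale et al. (2019) approximate the *expected number* of false selections. Model-X knockoffs (Candès et al., 2018) control the FDR without a response model. They require the law of the features and add a selection step, so they do not address the support of (1).

Estimation rates for Slope with Lipschitz losses appear in Alquier et al. (2019), Abramovich and Grinshtein (2019) and Dedieu (2019), with weights that exceed (2) by a constant factor. The last paper uses the bounded subgradient to compare the sorted scores at the population minimizer with the weights, without a generative model. We also use bounded subgradients, but we need the scores at the fitted vector.

## 3 Framework

Our analysis takes place in the dual. Let $\Lambda_l=\lambda_1+\dots+\lambda_l$ and
$$\mathcal B_\lambda=\Big\{v:\ \sum_{j\in I}|v_j|\le\Lambda_{|I|}\ \text{ for all } I\Big\},\qquad D(r)=\inf_z\{\mathcal L(z)+\langle r,z\rangle\}.$$
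Fenchel duality gives
$$\mathrm{val}(\sigma)=\max\{D(r):X^Tr\in\sigma\mathcal B_\lambda\}.\tag{3}$$
A vector $\beta$ and a feasible $r$ are both optimal exactly when $r\in-\partial\mathcal L(X\beta)$ and $\langle r,X\beta\rangle=\sigma\|\beta\|_\lambda$.

**Assumption 1 (Convex loss and scale).** *The function $\mathcal L:\mathbb R^n\to[0,\infty)$ is convex. For constants $c_0,c_1\ge0$ with $c_0+c_1\mathcal L(0)>0$, the scale $\hat\sigma$ is the positive root of*
$$\sigma^2=c_0+c_1\,\mathrm{val}(\sigma).\tag{4}$$

The root is unique (Lemma 3) and can be found by bisection. Taking $c_1=0$ gives a fixed scale. Taking $c_1>0$ adapts the scale to the fit, in the spirit of the scaled Lasso (Sun and Zhang, 2012).

From now on, $(\hat\beta,\hat r)$ is any measurable choice of solutions of (1) and (3) at scale $\hat\sigma$, and $\hat u=\hat r/\hat\sigma$. Our three main examples follow. For classification, $y_i\in\{-1,1\}$ and both labels are assumed present.

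**Support vector machines.** Here $f(t;y)=(1-yt)_+$, and we take $(c_0,c_1)=(0,1)$.

**Logistic regression.** Here $f(t;y)=\log(1+e^{-yt})$, and we take $\hat\sigma=\sqrt n/2$.

**Quantile regression.** Here $f(t;y)=\rho_\tau(y-t)$ with $\rho_\tau(s)=s(\tau-\mathbf 1\{s<0\})$, and we take $\hat\sigma=\sqrt{n\tau(1-\tau)}$.

The second assumption defines the null features. Let $\mathcal G$ be a $\sigma$-field that determines $y$, $\mathcal L$ and the columns in $H_1$. Their joint law is arbitrary.

**Assumption 2 (Null features).** *Given $\mathcal G$, the columns $X_j$, $j\in H_0$, are independent. For some levels $0<\alpha_1\le\dots\le\alpha_p<1$, their conditional laws satisfy*
$$\mathbb P\big(|\langle X_j,u\rangle|\ge\lambda_m\mid\mathcal G\big)\le\alpha_m\qquad\text{for all } m \text{ and all } \|u\|_2\le1.$$

The *BH levels* $\alpha_m=qm/p$ hold for standard Gaussian columns with the weights (2). They also hold with $\lambda_m=\sqrt{2\log(2p/(qm))}$ for columns with independent 1-sub-Gaussian entries, such as centered entries in $[-1,1]$. In that case the law of the features need not be known.

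Correlated Gaussian features with known covariance can be reduced to Assumption 2 by a device familiar from knockoffs (see Li and Fithian, 2021). Let the samples be i.i.d., with $x\sim N(0,\Sigma)$ and $y$ independent of $x_{H_0}$ given $x_{H_1}$. Choose a diagonal matrix $0\prec\Delta\preceq\Sigma$ and draw
$$\tilde x\mid x,y\ \sim\ N(\Delta\Sigma^{-1}x,\ \Delta-\Delta\Sigma^{-1}\Delta).$$
Then $\mathrm{Cov}(\tilde x)=\mathrm{Cov}(\tilde x,x)=\Delta$, so $\tilde x_{H_0}$ is independent of $(y,\tilde x_{H_1})$. The features $\Delta^{-1/2}\tilde x$ therefore satisfy Assumption 2 with the weights (2). The added noise costs power.

The last assumption excludes ties. Define the *flattened weights* $\lambda^{(m)}_i=\lambda_{\min(i,m)}$, with partial sums $\Lambda^{(m)}_l$.

**Assumption 3 (No degeneracy).** *Almost surely, if $R\ge1$, then Problem (3) with scale $\hat\sigma$ and weights $\lambda^{(R)}$ has a single solution.*

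**Lemma 1.**

1. *In the three examples, $\|\hat u\|_2\le1$ for every data set.*
2. *Assumption 3 holds for every differentiable loss. It holds for the hinge and quantile losses, with or without intercept, if $X$ has a density given $y$. For the quantile loss, it also holds if $y$ has a density given $X$.*
3. *Under these density conditions, the hinge and quantile examples satisfy $1-\|\hat u\|_2^2\le(R+1)/(4\hat\sigma^2)$ almost surely on $\{R\ge1\}$.*

For other losses, the condition $\|\hat u\|_2\le1$ can be checked after fitting. If it fails, we report no feature and set $\mathrm{FDP}=0$. We write $\mathcal E=\{R\ge1,\ \|\hat u\|_2\le1\}$.

## 4 Statistical analysis

### 4.1 An exact law for the null scores

For $j\in H_0$, let $G_{j,u}(t)=\mathbb P(|\langle X_j,u\rangle|>t\mid\mathcal G)$. With auxiliary independent uniform variables $\xi_j$, define
$$P_j(u)=(1-\xi_j)\,G_{j,u}(t)+\xi_j\,G_{j,u}(t-)\qquad\text{at } t=|\langle X_j,u\rangle|.$$
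These p-values serve only in the analysis. For fixed $u$ they are independent and uniform given $\mathcal G$. For $\|u\|_2\le1$, Assumption 2 gives
$$|\langle X_j,u\rangle|\ge\lambda_m\ \Longrightarrow\ P_j(u)\le\alpha_m.\tag{5}$$

For a compact convex neighborhood $C$ of $0$, let $\sigma(C)$ be the positive root of $\sigma^2=c_0+c_1\max_{u\in C}D(\sigma u)$. Let $u(C)$ be the maximizer of least norm at this scale. For $A\subset H_0$, set
$$C_m(A)=\Big\{u:\ \|u\|_2\le1,\ \ \sum_{j\in I}|\langle X_j,u\rangle|\le\Lambda^{(m)}_{|I|}\ \text{ for all } I\subset H_1\cup A\Big\},$$
and let $u_m(A)=u(C_m(A))$. Finally, let $(U_j)_{j\in H_0}$ be independent uniforms on $[0,1]$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $m$,*
$$\big(P_j(u_m(H_0))\vee\alpha_m\big)_{j\in H_0}\ \overset d=\ (U_j\vee\alpha_m)_{j\in H_0}.$$

The identity is exact although $u_m(H_0)$ is fitted on all the columns being tested. Flattening the weights at a rank $m\ge R$ does not change the fit, so we can transfer the identity to Slope. Define
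$$N_m=\#\{j\in H_0:P_j(\hat u)\le\alpha_m\},\qquad N_m^0=\#\{j\in H_0:U_j\le\alpha_m\}.$$

**Theorem 2.** *Under Assumptions 1–3, $V\le N_R$ on $\mathcal E$. Moreover, for any sets of integers $F_1,\dots,F_p$,*
$$\mathbb P\big(\mathcal E,\ \exists m\ge R:N_m\in F_m\big)\le\mathbb P\big(\exists m:N^0_m\in F_m\big).$$

Both theorems are proved in Appendix B. With constant weights, Theorem 2 shows that $V$ is stochastically smaller than $\mathrm{Bin}(p_0,\alpha_1)$ for the L1-penalized versions of our three examples.

**Connection with prior work:** Counting the subsets of random constraints that determine a solution is a standard technique in randomized optimization (Gärtner and Welzl, 2001; Campi and Garatti, 2018). The constraints in (3) couple all the columns, so that technique does not apply directly. Flattening decouples the columns with small scores. Passing to p-values makes the exceedance probability of a new column constant. The counting identity can then be solved exactly.

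### 4.2 Upper bounds for false discoveries

We can now state our main result.

**Theorem 3.** *Let Assumptions 1–3 hold with $\alpha_m=qm/p$, and set $q_0=qp_0/p$. The following bounds hold for all $n$ and $p$.*

**(a)** *For every $x>0$, $\mathbb P(\mathrm{FDP}\ge x)\le q_0/x$. Consequently,*
$$\mathrm{FDR}\le q_0\log(e/q_0)\le q\log(e/q).$$

**(b)** *For integers $1\le l\le p$ and for $0<\epsilon\le1$,*
$$\mathbb P\big(\mathrm{FDP}\ge(1+\epsilon)q_0,\ R\ge l\big)\le e^{-\epsilon^2q_0l/3},\qquad \mathrm{FDR}\le q_0+2\sqrt{q_0/l}+\mathbb P(1\le R<l).$$

**(c)** *For integers $1\le d'\le d\le p-p_0$,*
$$\mathrm{FDR}\le\frac d{d'}\,q_0+\mathbb P\big(R-V\notin[d',d]\big).$$

Part (a) gives any prescribed FDR in finite samples. For example, $q=0.02$ guarantees $\mathrm{FDR}\le0.1$. By (b) and (c), $\mathrm{FDR}\le q_0+o(1)$ as soon as $R\to\infty$ in probability, or the number of true discoveries concentrates around a positive value. We can also confine the price of a finite-sample guarantee to the first ranks.

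**Corollary 1.** *Let $q\in(0,1)$ and $\delta\in(0,2/3]$. Suppose that Assumptions 1–3 hold with levels satisfying*
$$\mathbb P\big(\mathrm{Bin}(p,\alpha_m)>qm\big)\le\frac{\delta}{m(m+1)}\qquad\text{for all } m.$$
*Then $\mathbb P(\mathrm{FDP}>q)\le\delta$. One can take $\alpha_m=\kappa_m\,qm/p$, where the sequence $\kappa_m$ increases to $1$ and depends only on $q$ and $\delta$.*

The proofs are in Appendix C. The corollary also permits data-driven tuning, for instance with the Poisson or Cox loss. One fits $M$ fixed scales with $\delta/M$ in place of $\delta$, and reports any fit with $\|\hat u\|_2\le1$. A union bound preserves the guarantee.

**Connection with prior work:** The bound $q\log(e/q)$ is known for procedures that reject only p-values below $qR/p$, when the null p-values are independent (Su, 2018; see also Dwork et al., 2021). The martingale we use is that of Storey et al. (2004). Theorem 2 makes these arguments available for fitted scores, which need not be independent.

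### 4.3 Tightness

The logarithm in Theorem 3(a) cannot be removed, and its leading constant is correct.

**Theorem 4.** *Let $F(q)$ be the supremum of the FDR over all problems satisfying Assumptions 1–3 with standard Gaussian null columns and the weights (2). Then*
$$F(q)=(1+o(1))\,q\log(1/q)\qquad\text{as } q\to0.$$
*The lower bound holds for least absolute deviations without intercept.*

The example has few discoveries and strongly collinear non-null features. With many discoveries, the FDP settles at the nominal level.

**Theorem 5.** *Fix $q$. Consider a sequence of problems satisfying Assumptions 1–3, with null columns that are standard Gaussian given $\mathcal G$ and with the weights (2). Suppose that $\mathbb P(\mathcal E)\to1$ and that, in probability,*
$$R\to\infty,\qquad(1-\|\hat u\|_2)\log(ep/R)\to0.$$
*Then $\mathrm{FDP}-q_0\to0$ in probability.*

Appendix D proves both theorems.

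**Discussion:** For the hinge and quantile examples, Lemma 1 reduces the condition on $\hat u$ to $R\log(ep/R)=o_P(\hat\sigma^2)$. For the hinge loss, $\hat\sigma^2$ is at least the number of margin violations. For the logistic loss, the scale $\sqrt n/2$ corresponds to fitted probabilities near $1/2$. It remains valid when the classes are well separated, but may then be conservative.

## 5 Connection with estimation

FDR control bounds the size of the support. This bound can replace the usual cone condition, whose proof needs a larger penalty. We carry out the argument for quantile regression, in the model
$$y=b^*\mathbf 1+X\beta^*+\varepsilon.\tag{6}$$
The entries of $X$ are i.i.d. standard normal. The errors are i.i.d. and independent of $X$, with $\mathbb P(\varepsilon_i\le0)=\tau$. They have a fixed bounded density $\varphi$ that is continuous and positive at $0$. No moment is required. Let $\omega^2=\tau(1-\tau)/\varphi(0)^2$.

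### 5.1 Estimation error and power

**Theorem 6.** *Fix $q\in(0,1)$, and let $k\to\infty$, $k/p\to0$ and $k\log(p/k)/n\to0$. If $\|\beta^*\|_0\le k$, then Slope quantile regression with the weights (2) satisfies*
$$\|\hat\beta-\beta^*\|_2^2\le(2+o_P(1))\,\omega^2\,\frac{k\log(p/k)}n.$$
*Suppose in addition that $\beta^*$ has $k$ entries of magnitude at least $(1+\eta)\,\omega\sqrt{2\log(p/k)/n}$, for a fixed $\eta>0$. Then $(R-V)/k\to1$ and $\mathrm{FDP}\to q$ in probability.*

The proof is in Appendix E.

**Discussion:** The bound has the form of the sharp least-squares risk of Su and Candès (2016), with the noise variance replaced by the asymptotic variance of a sample quantile. The weights are not inflated, and the estimator uses neither $k$ nor $\varphi$.

### 5.2 Summary

Table 1 collects our results for the BH levels.

| Loss | Scale | Finite-sample FDR | $\mathrm{FDP}-q_0\to0$ for Gaussian nulls if $R\to\infty$ and |
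|---|---|---|---|
| logistic | $\sqrt n/2$ | $\le q\log(e/q)$ | $(1-\lVert\hat u\rVert_2)\log(ep/R)\to0$ |
| hinge | $\hat\sigma^2=\mathrm{val}(\hat\sigma)$ | $\le q\log(e/q)$ | $R\log(ep/R)\ll\hat\sigma^2$ |
| quantile | $\sqrt{n\tau(1-\tau)}$ | $\le q\log(e/q)$ | $R\log(ep/R)\ll n$ |

*Table 1. To our knowledge, no finite-sample FDR bound was available for any of these estimators.*

## References

- Abramovich, F. and Grinshtein, V. (2019). High-dimensional classification by sparse logistic regression. *IEEE Trans. Inf. Theory*.
- Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*
- Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*
- Breheny, P. (2019). Marginal false discovery rates for penalized regression models. *Biostatistics*.
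- Campi, M. and Garatti, S. (2018). Wait-and-judge scenario optimization. *Math. Program.*
- Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*.
- Dedieu, A. (2019). Improved error rates for sparse (group) learning with Lipschitz loss functions. arXiv:1910.08880.
- Drysdale, E., Peng, Y., Hanna, T., Nguyen, P. and Goldenberg, A. (2019). The false positive control Lasso. arXiv:1903.12584.
- Dwork, C., Su, W. and Zhang, L. (2021). Differentially private false discovery rate control. *J. Privacy and Confidentiality*.
- Feser, F. and Evangelou, M. (2026). Model selection for SLOPE models: a Bayesian perspective. arXiv:2606.08819.
- Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*
- Hejný, I., Wallin, J. and Bogdan, M. (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. Preprint.
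- Knight, K. (1998). Limiting distributions for L1 regression estimators under general conditions. *Ann. Statist.*
- Kos, M. and Bogdan, M. (2020). On the asymptotic properties of SLOPE. *Sankhyā A*.
- Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? Preprint.
- Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*.
- Simes, R. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika*.
- Storey, J., Taylor, J. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates. *J. R. Stat. Soc. B*.
- Su, W. (2018). The FDR-linking theorem. Preprint.
- Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*
- Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika*.

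## Appendix A. Preliminary results

We use the standard Gaussian bounds, valid for $t\ge0$:
$$\Psi(t)\le e^{-t^2/2},\qquad t\le-(\log\Psi)'(t)\le t+1.\tag{7}$$

### A.1 Two deterministic lemmas

The first lemma is a known property of the sorted norm (compare Kos and Bogdan, 2020, Theorem 3.2).

**Lemma 2.** *Let $v\in\mathcal B_\lambda$ and $\langle v,\beta\rangle=\|\beta\|_\lambda$. For $t\ge0$, put $S_t=\{j:|\beta_j|>t\}$. Then*
$$\sum_{j\in S_t}\mathrm{sign}(\beta_j)\,v_j=\Lambda_{|S_t|}.$$
*In particular, $\mathrm{sign}(\beta_j)\,v_j\ge\lambda_{|S_0|}$ for every $j\in S_0$.*

**Proof.** The left side is at most the right side for every $t$. Both are right-continuous step functions, and their integrals over $t$ are $\langle v,\beta\rangle$ and $\|\beta\|_\lambda$. Hence they coincide. For the last claim, the sum over $S_0\setminus\{j\}$ is at most $\Lambda_{|S_0|-1}$. ∎

**Lemma 3.** *Let Assumption 1 hold.*

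1. *For every convex neighborhood $C$ of $0$, the equation $\sigma^2=c_0+c_1\sup_{u\in C}D(\sigma u)$ has exactly one positive root.*
2. *If two compact convex neighborhoods $C,C'$ of $0$ agree on an open set containing $u(C)$, then $u(C')=u(C)$.*

**Proof.** The function $D$ is concave and upper semicontinuous. It satisfies $D(0)\ge0$ and has maximum $\mathcal L(0)$. Hence $w(\sigma)=\sup_{u\in C}D(\sigma u)$ is concave, bounded and nonnegative on $[0,\infty)$. If $\mathcal L(0)>0$, it is positive for $\sigma>0$, since $\sigma C$ contains a small positive multiple of a maximizer of $D$. Thus $(c_0+c_1w(\sigma))/\sigma$ is positive, continuous and nonincreasing on $(0,\infty)$. It equals $\sigma$ exactly once.

For the second claim, let $u=u(C)$ and $\sigma=\sigma(C)$. Call $u'$ *better* than $u$ if $D(\sigma u')>D(\sigma u)$, or if the values are equal and $\|u'\|_2<\|u\|_2$. If some $u'\in C'$ were better, then so would be every point of the segment $(u,u']$. Points of this segment near $u$ lie in $C$, which is a contradiction. So $u$ is the least-norm maximizer over $C'$ at scale $\sigma$. The two maxima agree at this scale, and the first claim gives $\sigma(C')=\sigma$. ∎

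### A.2 Proof of Lemma 1

Let $z=X\hat\beta+\hat b\mathbf 1$, where $\hat b$ is an optimal intercept. Every dual solution $r$ satisfies
$$r_i\in-\partial f(z_i;y_i),\qquad\sum_ir_i=0,\qquad\langle r,z\rangle\ge0.$$

**Part 1.** For the hinge loss, $\hat r_i=y_iw_i$ with $w_i\in[0,1]$, and $\hat\sigma^2=D(\hat r)=\sum_iw_i$. For the quantile loss, $\hat r_i\in[\tau-1,\tau]$. In these two cases, respectively,
$$\hat\sigma^2-\|\hat r\|_2^2=\sum_iw_i(1-w_i),\qquad\hat\sigma^2-\|\hat r\|_2^2=\sum_i(\tau-\hat r_i)(\hat r_i-\tau+1).\tag{8}$$
Both sums are nonnegative.

For the logistic loss, $\hat r_i=y_iw_i$ with $w_i=1/(1+e^{t_i})$ and $t_i=y_iz_i$. Consider
$$h(t)=\frac{1+e^t}4-\frac1{1+e^t}-\frac t2,\qquad h'(t)=\frac{e^{3t}+e^t-2}{4(1+e^t)^2}.$$
Since $h(0)=0$ and $h'(t)$ has the sign of $t$, we have $h\ge0$. Multiplying $h(t_i)\ge0$ by $w_i$ gives $w_i^2+w_it_i/2\le1/4$. We sum over $i$ and use $\sum_iw_it_i=\langle\hat r,z\rangle\ge0$ to get $\|\hat r\|_2^2\le n/4$.

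**Part 2.** For $m\ge R\ge1$, we have $\|\cdot\|_{\lambda^{(m)}}\ge\|\cdot\|_\lambda$, with equality at $\hat\beta$. Therefore
$$(\hat\beta,\hat r)\ \text{ is optimal for the weights }\lambda^{(m)}\text{ at scale }\hat\sigma,\text{ with the same value.}\tag{9}$$
Let $r$ be another dual solution for $\lambda^{(R)}$. If the loss is differentiable, then $r=\hat r$.

For the hinge and quantile losses, $r-\hat r$ is supported on the set of kinks $K=\{i:z_i=y_i\}$. Let $U$ be the matrix whose $d\le R$ columns are the distinct nonzero vectors $(\mathrm{sign}(\hat\beta_j)\mathbf 1\{|\hat\beta_j|>t\})_j$, $t\ge0$. These columns are linearly independent, and $\hat\beta=U\gamma$ with $\gamma\ne0$. By Lemma 2, $r-\hat r$ is orthogonal to the columns of $XU$. It is also orthogonal to $\mathbf 1$.

Let $Q$ be the restriction of $XU$ to the rows in $K$. It suffices to show that $[Q,\mathbf 1]$ has full row rank. We know that $y_K=Q\gamma+\hat b\mathbf 1$. There are finitely many pairs $(K,U)$, so we may treat each as fixed.

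- If $y$ has a density given $X$, then $y_K$ almost surely avoids the range of $[Q,\mathbf 1]$ unless this range is the whole space.
- If $X$ has a density given $y$, then so does $Q$. When $|K|\le d+1$, the row rank is almost surely full. When $|K|\ge d+2$, almost surely no $\gamma\neq0$ satisfies $Q\gamma\in\mathrm{span}(y_K,\mathbf 1)$, so this case does not occur.

Without intercept, remove the column $\mathbf 1$ and separate the cases $|K|\le d$ and $|K|\ge d+1$.

**Part 3.** Full row rank gives $|K|\le R+1$. Each term in (8) is at most $1/4$ and vanishes outside $K$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

We fix $m$, write $\alpha=\alpha_m$, and condition on $\mathcal G$ throughout. For $B\subset H_0$, define
$$T(B)=\{j\in B:P_j(u_m(B))\le\alpha\}.$$

**Step 1.** We claim that, for $A\subset B$,
$$\{T(B)=A\}=\{T(A)=A\}\cap\{P_j(u_m(A))>\alpha\ \text{ for all } j\in B\setminus A\},\tag{10}$$
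and that $u_m(A)=u_m(B)$ on this event.

Consider the open set
$$O=\{u:|\langle X_j,u\rangle|<\lambda_m\ \text{ for all } j\in B\setminus A\}.$$
Every flattened weight is at least $\lambda_m$. For $u\in O$, adding an index of $B\setminus A$ to a set $I$ therefore increases the left side of its constraint by less than the right side. Hence $C_m(A)\cap O=C_m(B)\cap O$.

By (5), $u_m(B)\in O$ on the left-hand event of (10), and $u_m(A)\in O$ on the right-hand event. In either case, Lemma 3 gives $u_m(A)=u_m(B)$. Each event thus implies the other.

**Step 2.** Let $g(A)=\mathbb P(T(A)=A)$. The event $\{T(A)=A\}$ and the vector $u_m(A)$ depend only on $(X_j,\xi_j)_{j\in A}$. Given these variables, the $P_j(u_m(A))$ for $j\notin A$ are independent uniforms. Summing the probabilities in (10) over $A$ gives
$$\sum_{A\subset B}g(A)\,(1-\alpha)^{|B\setminus A|}=1\qquad\text{for every } B\subset H_0.$$
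These equations determine $g(B)$ by induction on $|B|$. By the binomial theorem, their solution is $g(A)=\alpha^{|A|}$.

**Step 3.** Let $A\subset H_0$, and let $E_j\subset(\alpha,1]$ be Borel sets for $j\in H_0\setminus A$. Steps 1 and 2 give
$$\mathbb P\big(T(H_0)=A,\ P_j(u_m(H_0))\in E_j\ \text{ for all } j\notin A\big)=\alpha^{|A|}\prod_{j\notin A}\mathrm{Leb}(E_j).$$
This is the law of independent uniforms censored at $\alpha$. ∎

### B.2 Proof of Theorem 2

On $\mathcal E$, Lemma 2 gives $|\langle X_j,\hat u\rangle|\ge\lambda_R$ for every $j\in\hat S$. By (5), $V\le N_R$.

Next, work on $\mathcal E\cap\{R\le m\}$. By (9), Assumption 3 and the inclusion $\mathcal B_{\lambda^{(m)}}\subset\mathcal B_{\lambda^{(R)}}$, the vector $\hat r$ is the only dual solution for $\lambda^{(m)}$ at scale $\hat\sigma$. Since $\|\hat u\|_2\le1$, the vector $\hat u$ is the only maximizer of $D(\hat\sigma\,\cdot)$ over $C_m(H_0)$. The maximum is $\mathrm{val}(\hat\sigma)$, so $\sigma(C_m(H_0))=\hat\sigma$. Thus
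$$\hat u=u_m(H_0)\qquad\text{on }\ \mathcal E\cap\{R\le m\}.\tag{11}$$

For a vector $\pi$ of p-values, let $\mu(\pi)$ be the largest $m$ such that $\#\{j:\pi_j\le\alpha_m\}\in F_m$, or $0$ if there is none. The levels are nondecreasing, so whether $\mu(\pi)=m$ depends only on $(\pi_j\vee\alpha_m)_j$. By (11) and Theorem 1,
$$\mathbb P\big(\mathcal E,\ R\le m,\ \mu(P(\hat u))=m\big)\le\mathbb P\big(\mu(P(u_m(H_0)))=m\big)=\mathbb P\big(\mu(U)=m\big).$$
Summing over $m=1,\dots,p$ proves the theorem. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

### C.1 Proof of Theorem 3

Given $N^0_{m+1},\dots,N^0_p$, the count $N_m^0$ is $\mathrm{Bin}(N^0_{m+1},m/(m+1))$. Hence $M_m=N_m^0/m$ is a reverse martingale with mean $q_0$, and $\mathrm{Var}(M_l)\le q_0/l$.

Apply Theorem 2 with $F_m=\{i:i\ge xm\}$ for $m\ge l$, and $F_m=\emptyset$ otherwise. For $x>0$, this gives
$$\mathbb P(\mathrm{FDP}\ge x,\ R\ge l)\le\mathbb P\big(\max_{m\ge l}M_m\ge x\big).\tag{12}$$

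**Part (a).** Take $l=1$. Doob's maximal inequality bounds the right side of (12) by $q_0/x$. Then
$$\mathrm{FDR}\le\int_0^1\min(1,q_0/x)\,dx=q_0\log(e/q_0).$$

**Part (b).** Apply Doob's inequality to $e^{\theta M_m}$ with $\theta>0$. The right side of (12) then obeys the Chernoff bound for $N_l^0$, which is binomial with mean $q_0l$. This proves the first claim. Integrating (12) and using Doob's $L^2$ inequality gives
$$\mathbb E\big(\mathrm{FDP}\,\mathbf 1\{R\ge l\}\big)\le\mathbb E\max_{m\ge l}M_m\le q_0+2\sqrt{q_0/l},$$
which proves the second claim.

**Part (c).** Let $\nu=\max\{m:N_m^0\ge m-d\}$. This is a reverse stopping time with $\nu\ge d$. On $\mathcal E'=\mathcal E\cap\{R-V\le d\}$, the index $m=V+d$ lies in $[R,p]$ and satisfies $N_m\ge N_R\ge m-d$.

Fix an integer $v\ge1$. Apply Theorem 2 with $F_m=\{i:i\ge m-d\}$ for $m\ge v+d$, and $F_m=\emptyset$ otherwise. We get $\mathbb P(\mathcal E',V\ge v)\le\mathbb P(\nu-d\ge v)$. By optional stopping,
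$$\mathbb E\Big(\frac V{V+d}\,\mathbf 1_{\mathcal E'}\Big)\le\mathbb E\,\frac{\nu-d}\nu\le\mathbb EM_\nu=q_0.$$
Finally, $V/R\le(d/d')\,V/(V+d)$ whenever $R-V\ge d'$. ∎

### C.2 Proof of Corollary 1

Theorem 2 and a union bound give
$$\mathbb P(\mathrm{FDP}>q)\le\sum_m\mathbb P(N^0_m>qm)\le\delta.$$
Let $\kappa_m\in(0,1)$ solve
$$\kappa-1-\log\kappa=\frac{\log(m(m+1)/\delta)}{qm}.$$
By Chernoff's bound, $\alpha_m=\kappa_mqm/p$ satisfies the required inequality. The numerator on the right is concave in $m$, and its first increment $\log3$ is at most its first value $\log(2/\delta)$. The right side is therefore nonincreasing, and it tends to $0$. Hence $\kappa_m$ increases to $1$. ∎

## Appendix D. Proofs of Theorems 4 and 5

### D.1 Proof of Theorem 4

The upper bound is Theorem 3(a). We prove the lower bound in three steps.

**Step 1: the example.** Let $n=2$, and let $y$ be uniform on $[1,2]^2$. Take
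$$\mathcal L(z)=|y_1-z_1|+|y_2-z_2|,\qquad\hat\sigma=\sqrt2.$$
Fix an integer $k\ge2$ and reals $a,B>1$. The non-null columns are
$$X_i=\sqrt2\,(\lambda_i-Ba^i,\ Ba^i)^T,\qquad i=1,\dots,k.$$
The other columns are independent standard Gaussian vectors, independent of $y$. Assumption 3 holds by Lemma 1, and $\|\hat u\|_2\le1$ because $\hat r\in[-1,1]^2$.

For null $j$, put $z_j=(X_{1j}+X_{2j})/\sqrt2$. At $r=(1,1-s/B)$, the vector $v=X^Tr/\sqrt2$ satisfies
$$v_i=\lambda_i-sa^i\quad(i\le k),\qquad v_j=z_j-\frac{sX_{2j}}{B\sqrt2}\quad(j>k).\tag{13}$$

For null $j$ and $2\le m\le k$, let $\Omega_{j,m}$ be the event that:

- $\lambda_m+(\lambda_1-\lambda_{k+1})/(a-1)<|z_j|<\lambda_{m-1}$;
- for every $i$, the $i$-th largest of the other $|z_{j'}|$ is below $\lambda_{k+1+i}$.

These events are disjoint, and the two conditions are independent.

By Simes (1986), $N$ independent uniforms satisfy $\mathbb P(\exists i:U_{(i)}\le ci/N)\le c$, where $U_{(i)}$ is the $i$-th smallest. Since $k+1+i\le(k+2)i$, the second condition has probability at least $1-q(k+2)$.

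By (7), $\lambda_1(\lambda_1-\lambda_{k+1})\to\log(k+1)$ as $p\to\infty$. Hence $p$ times the probability of the first condition tends to
$$q\big(m(k+1)^{-1/(a-1)}-m+1\big)_+,$$
which tends to $q$ as $a\to\infty$.

**Step 2: a single tight constraint.** Work on $\Omega_{j,m}$. Put $A_h=a+\dots+a^h$ and $t=(|z_j|-\lambda_m)/A_{m-1}$. Let $w_i=\lambda_i-ta^i$ for $i\le k$, and $w_{j'}=z_{j'}$ for null $j'$. For large $p$, the numbers $w_1,\dots,w_k$ are positive, since $t\le\lambda_1-\lambda_k\to0$. They are also strictly decreasing.

We claim that $w\in\mathcal B_\lambda$, and that $I^*=\{1,\dots,m-1,j\}$ is the only nonempty set whose constraint is tight. By the second condition, adding other null indices to a subset of $\{1,\dots,k,j\}$ strictly increases its slack. So it suffices to check these subsets.

Nonempty subsets without $j$ have positive slack. A subset containing $j$ and $h$ other indices has sum at most $\Lambda_h-tA_h+|z_j|$, with equality only for $\{1,\dots,h,j\}$. There are three cases.

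- If $h\le m-2$, this bound is below $\Lambda_{h+1}$, because $|z_j|<\lambda_{m-1}$.
- If $h=m-1$, it equals $\Lambda_m$.
- If $h\ge m$, we use $ta^m\ge(a-1)(|z_j|-\lambda_m)>\lambda_1-\lambda_{k+1}$. This gives $|z_j|-tA_h\le\lambda_m-ta^m<\lambda_{h+1}$, so the bound is again below $\Lambda_{h+1}$.

This proves the claim.

**Step 3: the support.** By (13), for large $B$ there is $s_B\to t$ such that $r=(1,1-s_B/B)$ is feasible, with $I^*$ as its only nonempty tight set. Let $\zeta$ equal $\mathrm{sign}(v)$ on $I^*$ and zero elsewhere. For large $B$, we have $(X\zeta)_1<0<(X\zeta)_2$.

The vector $\beta=y_2\zeta/(X\zeta)_2$ has a positive first residual and a zero second residual. Hence $r\in-\partial\mathcal L(X\beta)$. Also $\langle v,\beta\rangle=\|\beta\|_\lambda$, so $r$ solves the dual.

By Lemma 2, the support of any primal solution is a tight set. It is nonempty, because $-\partial\mathcal L(0)=\{(1,1)\}$. Thus $\hat S=I^*$ and $\mathrm{FDP}=1/m$.

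We let $B\to\infty$ using Fatou's lemma, then $p\to\infty$, then $a\to\infty$. This gives
$$F(q)\ge q\,\big(1-q(k+2)\big)\sum_{m=2}^k\frac1m.$$
The choice $k=\lfloor1/(q\log(1/q))\rfloor$ completes the proof. ∎

### D.2 Proof of Theorem 5

Theorem 2 and Kolmogorov's maximal inequality give
$$\mathbb P\big(\mathcal E,\ R\ge l,\ |N_R/R-q_0|\ge x\big)\le\frac{q_0}{lx^2}.$$
Hence $N_R/R-q_0\to0$ in probability. It remains to bound $N_R-V$ on $\mathcal E$.

For Gaussian columns, $P_j(\hat u)=\Psi(|\langle X_j,\hat u\rangle|/\|\hat u\|_2)$. So $N_R-V$ counts the unselected nulls with $|\langle X_j,\hat u\rangle|\ge\lambda_R\|\hat u\|_2$. Let $i=\lfloor(N_R-V)/2\rfloor$, and suppose that $i\ge1$. Add $2i$ of these nulls to $\hat S$. Dual feasibility and Lemma 2 give
$$2i\lambda_R\|\hat u\|_2\le\Lambda_{R+2i}-\Lambda_R\le i(\lambda_R+\lambda_{R+i}).$$
Together with (7), this yields
$$\log(1+i/R)\le(\lambda_R+1)(\lambda_R-\lambda_{R+i})\le2\lambda_R(\lambda_R+1)(1-\|\hat u\|_2).$$
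Since $\lambda_R^2\le2\log(p/(qR))$, the right side tends to $0$ in probability. Therefore $N_R-V\le2i+1=o_P(R)$. ∎

## Appendix E. Proof of Theorem 6

Write $\ell=\log(p/k)$, and let $H_1$ be the support of $\beta^*$. Assumptions 1–3 hold in model (6).

**Step 1: sparsity.** Fix $q'\in(q,1)$. By Theorem 3(b), with probability tending to one, either $R<k$ or $V\le q'R$. As $R\le k+V$, both cases give $R\le k/(1-q')$. We may thus assume that $S=\hat S\cup H_1$ has at most $Ak$ elements, for a constant integer $A$.

**Step 2: a quadratic expansion on sparse vectors.** We use the decomposition of Knight (1998) and a dimension-free form of the convexity argument of Pollard (1991).

Let $\tilde x_i$ be the $i$-th row of $X$ preceded by a $1$, which we index by $0$. Put $\psi_i=\tau-\mathbf 1\{\varepsilon_i<0\}$. For $h\in\mathbb R^{p+1}$ and $t_i=\langle\tilde x_i,h\rangle$, define
$$W_i(h)=\rho_\tau(\varepsilon_i-t_i)-\rho_\tau(\varepsilon_i)+\psi_it_i.$$
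This function is convex in $h$, and
$$0\le W_i\le|t_i|\,\mathbf 1\{|\varepsilon_i|\le|t_i|\},\qquad\mathbb E(W_i\mid t_i)=\int_0^{t_i}\!\!\int_0^s\varphi(s')\,ds'\,ds.$$

Let $\varrho=4\omega\sqrt{k\ell/n}$, which tends to $0$. The variable $t_i$ is Gaussian with $\mathbb Et_i^2=\|h\|_2^2$. Uniformly over $\|h\|_2\le\varrho$, we therefore have
$$\mathbb EW_i=\tfrac12\varphi(0)\|h\|_2^2+o(\varrho^2),\qquad\mathbb E\big(W_i^2e^{W_i/\varrho}\big)\le C\varrho^3.$$
The second bound gives $\log\mathbb Ee^{s(W_i-\mathbb EW_i)}\le Cs^2\varrho^3$ for $|s|\le1/\varrho$. For small fixed $\epsilon>0$, Chernoff's bound yields
$$\mathbb P\Big(\Big|\sum_i(W_i-\mathbb EW_i)\Big|\ge\epsilon n\varrho^2\Big)\le2e^{-\epsilon^2n\varrho/(4C)}.$$

For each set of $Ak$ features, together with the intercept, take an $\epsilon\varrho$-net of the ball of radius $\varrho$. These nets have $e^{O(k\ell)}$ points in total. Since $n\varrho/(k\ell)\to\infty$, the deviation bound holds at all of them with probability tending to one.

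To pass from the nets to the balls, let $F$ be convex and $Q(x)=\|x\|_2^2/2$. Suppose that $|F-Q|\le\delta\le1/4$ on a $\delta$-net of the ball of radius $2$.

- Each $x$ with $\|x\|_2\le3/2$ lies in the convex hull of the net points within $3\delta$ of it. Otherwise a unit vector $e$ would separate $x$ from these points, and a net point within $\delta$ of $x+2\delta e$ would give a contradiction. Hence $F(x)\le Q(x)+7\delta$.
- If $\|x\|_2\le1$ and $x'$ is a net point within $\delta$ of $x$, then $F(x)\ge2F(x')-F(2x'-x)\ge Q(x)-10\delta$.

We apply this fact after rescaling, and let $\epsilon\to0$. Set
$$\theta=\sqrt n\,h/\omega,\qquad\theta^*=\sqrt n\,\beta^*/\omega,\qquad g=\hat\sigma^{-1}\sum_i\psi_i\tilde x_i.$$
Up to an additive constant and the factor $\omega\sqrt{\tau(1-\tau)}$, the objective at $(b^*,\beta^*)+h$ equals
$$\tfrac12\|\theta\|_2^2-\langle g,\theta\rangle+\|\theta^*+\theta_{1:p}\|_\lambda+o_P(k\ell).\tag{14}$$
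This holds uniformly over $\|\theta\|_2\le2\sqrt{k\ell}$ with $\|\theta_{1:p}\|_0\le Ak$.

**Step 3: the quadratic problem.** Let $\bar\theta$ minimize the main part of (14) over vectors supported on $\{0\}\cup S$. Then $\bar\theta_0=g_0=O_P(1)$ and $\bar\theta_S=g_S-v$, where $v$ is a subgradient of the sorted norm on $\mathbb R^S$ at $\theta^*_S+\bar\theta_S$.

The vector $|v|$ is weakly majorized by $\lambda$. With (7), this gives for every $I\subset S$
$$\|v_I\|_2^2\le\sum_{i\le|I|}\lambda_i^2\le2|I|\log\frac{ep}{q|I|}\le2|I|\ell+\frac{2k}q.$$

Given $\varepsilon$, we have $g_j=s_nZ_j$ for $j\ge1$, where the $Z_j$ are standard normal and $s_n=\|\psi\|_2/\hat\sigma\to1$ in probability. Thus $\|g_{H_1}\|_2^2=O_P(k)$, and
$$\|\bar\theta_I\|_2\le\sqrt{2|I|\ell}+o_P(\sqrt{k\ell})\qquad\text{uniformly over } I\subset H_1.\tag{15}$$

For $j\in S\setminus H_1$, Lemma 2 gives
$$|\bar\theta_j|\le(|g_j|-\lambda_{Ak})_+\le s_n(|Z_j|-\lambda_{Ak})_++|s_n-1|\lambda_{Ak}.$$
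The hazard rate of $|Z|$ is increasing, so $\mathbb E(|Z|-t)_+^2\le\Psi(t)$. It follows that $\sum_{j\le p}(|Z_j|-\lambda_{Ak})_+^2=O_P(k)$, and hence
$$\|\bar\theta_{S\setminus H_1}\|_2^2=o_P(k\ell).\tag{16}$$

**Step 4: conclusion.** Let $\hat\theta$ be the rescaled error of $(\hat b,\hat\beta)$. It is supported on $\{0\}\cup S$. Fix $\epsilon\in(0,1/2)$, and consider the sphere of radius $\epsilon\sqrt{k\ell}$ around $\bar\theta$ in that subspace. By (15) and (16), with probability tending to one it lies in the region where (14) holds.

The main part of (14) is 1-strongly convex. So, with probability tending to one, the true objective is larger everywhere on this sphere than at $\bar\theta$. By convexity, $\|\hat\theta-\bar\theta\|_2=o_P(\sqrt{k\ell})$. Equations (15) and (16) now give $\|\hat\theta\|_2^2\le(2+o_P(1))k\ell$, which is the first claim.

For the second claim, let $I=H_1\setminus\hat S$. Then $\hat\theta_I=-\theta^*_I$, and (15) gives
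$$(1+\eta)\sqrt{2|I|\ell}\le\sqrt{2|I|\ell}+o_P(\sqrt{k\ell}).$$
Hence $|I|=o_P(k)$, that is, $(R-V)/k\to1$. In particular, $R\to\infty$ and $R\log(ep/R)=O_P(k\ell)=o_P(n)$. Since $q_0\to q$, Lemma 1 and Theorem 5 give $\mathrm{FDP}\to q$. ∎
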